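# A Computational Threefold Way: Exact Lifted Inference in Gaussian β-Ensembles with Rational β

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Continuous Models describe many real-valued variables with a few shared potentials. Their exact lifted inference algorithm was developed for Gaussian potentials, and it left open which other pairwise potentials allow exact inference. This paper answers the computational form of that question for power-law repulsion. The model has one relational atom, a standard Gaussian unary potential, and the pairwise potential $|x-x'|^\beta$ for a fixed rational $\beta>0$. It is the Gaussian $\beta$-ensemble of random matrix theory. The task is to compute the conditional density of one variable within $2^{-t}$, where the observations are part of the input and both $t$ and the domain size are given in unary. For $\beta\in\{1,2,4\}$, classical determinant and Pfaffian formulas solve it in polynomial time. We prove that it is #P-hard for every other rational $\beta>0$. Thus, unless FP = #P, the tractable positive rational exponents are exactly the three of Dyson's threefold way. When a unary step potential is part of the input, hardness extends to the partition function of every pairwise potential that behaves like one of the hard powers near a rational point of the diagonal.

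## 1 Introduction

Many systems consist of interchangeable objects whose real-valued attributes avoid each other. Examples are energy levels in physics (Dyson, 1962), eigenvalues in multivariate statistics (Forrester, 2010), and diverse selections in machine learning (Kulesza & Taskar, 2012). A basic inference task is to predict one attribute after some of the others have been observed.

At the ground level, this task is an integral whose dimension grows with the number of objects. Lifted inference (Poole, 2003; de Salvo Braz et al., 2005) uses interchangeability to reduce its cost. For attributes with finitely many values, every fixed relational pairwise model can be handled in time polynomial in the number of objects, even with observed attributes (Van den Broeck, 2011; Van den Broeck & Davis, 2012).

Choi, Amir and Hill (2010) introduced Relational Continuous Models (RCMs) and gave an exact lifted algorithm for them. The algorithm needs potentials that stay in pairwise form under marginalization. They found only Gaussian examples, and they posed the search for others as an open problem. The pairwise form is one route to efficiency, so the broader question is which continuous pairwise potentials admit efficient exact inference by any method.

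Here, we settle this question for the potentials $|x-x'|^\beta$ with rational $\beta>0$. Inference with observations takes polynomial time for $\beta=1,2,4$, and it is #P-hard for all other such $\beta$. "Exact" means that the running time must be polynomial in the number of requested bits. The tractable half follows from classical formulas, and our contribution is the hardness half. It also has a meaning in random matrix theory, where determinant or Pfaffian formulas for all correlation functions are known for $\beta=1,2,4$. Unless FP = #P, no formula that can be evaluated in polynomial time exists for any other positive rational exponent.

The main insight is that small clusters of signed point masses act on the model as differential operators, and that on such operators the exponent $\beta$ can be rescaled to $1$. At exponent $1$ the model is a Vandermonde determinant. A first-order operator turns it into one other determinant. A second-order operator turns it into a sum of two, unless a coefficient vanishes. For $\beta>2$, we show that both coefficients can be made nonzero whenever $\beta\ne4$. Many such operators then give exponentially many determinants, which we arrange to count matchings.

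Section 2 defines the model, and Section 3 states the main theorem with a plan of its proof. Section 4 treats the three tractable exponents. Section 5 proves hardness, and Section 6 extends it to other potentials. Sections 7 and 8 discuss earlier work and limitations. Two analytic lemmas are proved in Section 9.

## 2 Relational Models with Power-Law Repulsion

Fix a rational $\beta>0$. Write $\gamma(x)=e^{-x^2/2}$ and $\Delta(x_1,\dots,x_n)=\prod_{i<j}|x_i-x_j|$. The model has one relational atom with ground variables $X_1,\dots,X_N$. One parfactor applies $\gamma$ to each variable, and another applies $|x-x'|^\beta$ to each unordered pair. The joint density is proportional to

$$\Delta(x_1,\dots,x_N)^\beta\prod_{i=1}^N\gamma(x_i).$$

For a unary weight $w$ and a list of observations $\mathbf y=(y_1,\dots,y_m)$, define

$$Z_n[w]=\frac1{n!}\int_{\mathbb R^n}\Delta(x)^\beta\prod_{i=1}^n w(x_i)\,dx,\qquad w_{\mathbf y}(x)=\gamma(x)\prod_{j=1}^m|x-y_j|^\beta ,$$

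with $Z_0=1$. If $n=N-m\ge1$ variables are unobserved, the conditional density of one of them is

$$p(y\mid\mathbf y)=\frac{w_{\mathbf y}(y)\,Z_{n-1}[w_{(\mathbf y,y)}]}{n\,Z_n[w_{\mathbf y}]}.\tag{1}$$

**Definition 1 (*Inference*)** The input of INFER($\beta$) is $N$ and $t$ in unary, and distinct rationals $y_1,\dots,y_m,y$ with $0\le m<N$. The output is a rational within $2^{-t}$ of $p(y\mid\mathbf y)$.

Our reductions pass through a version of $Z_n$ in which the weight is a finite sum of point masses.

**Definition 2 (*Site sums*)** The input of SUM($\beta$) is $n$ and $Q$ in unary, a set of at most $Q$ rational *sites* in $[-Q,Q]$ at mutual distance at least $1/Q$, and a weight $w(s)\in\mathbb Q(i)$ with $|w(s)|\le2^Q$ for each site $s$. The output is an approximation within $2^{-Q}$ of

$$D=\sum_{|S|=n}\Delta(S)^\beta\prod_{s\in S}w(s),$$

where $S$ ranges over sets of sites.

**Numerical conventions.** We write poly for a polynomial in the input length, and $\le_T$ for polynomial-time Turing reducibility. Constants may depend on $\beta$. To *compute* a number is to approximate it within $2^{-t}$ in polynomial time, for any unary $t$. A set of reals is *well spaced* if its size and the absolute values of its elements are at most poly, and its gaps are at least 1/poly.

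We use three elementary facts.

1. A polynomial of degree poly can be recovered from its values at nodes that have modulus at most $2^{\rm poly}$ and are at least $2^{-\rm poly}$ apart. This loses only poly bits of precision.
2. On well-spaced sites, $D$ is Lipschitz in the sites and weights with constant $2^{\rm poly}$. So SUM may be called on irrational data that we can compute.
3. SUM($\beta$) reduces to its special case with positive weights. Interpolating in $z$ with weights $\operatorname{Re}w+z\operatorname{Im}w$ makes the weights real. Interpolating with weights $w+z$, for large $z$, then makes them positive.

Finally, put $\|w\|=\int|w(x)|(1+|x|)^{\beta n}dx$. Since $|x-x'|\le(1+|x|)(1+|x'|)$,

$$|Z_n[w]|\le\|w\|^n,\qquad |Z_n[w]-Z_n[w']|\le n\,\|w-w'\|\max(\|w\|,\|w'\|)^{n-1}.\tag{2}$$

It follows that $Z_n[w_{\mathbf y}]\le2^{\rm poly}$. We also have $Z_n[w_{\mathbf y}]\ge2^{-\rm poly}$. Indeed, at least $n$ of the intervals $[3k,3k+3)$ with $0\le k<n+m$ contain no observation. If each variable is confined to the middle third of a different one of them, all distances in the integrand are at least $1$.

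## 3 Overview of the Dichotomy

**Theorem 1** *Fix a rational $\beta>0$. If $\beta\in\{1,2,4\}$, then INFER($\beta$) is solvable in polynomial time. Otherwise INFER($\beta$) and SUM($\beta$) are #P-hard under polynomial-time Turing reductions.*

For hardness, we start from counting the matchings, of all sizes, in a bipartite graph. This problem is #P-complete (Valiant, 1979). We prove the chain

$$\#\text{MATCHINGS}\ \le_T\ \text{SUM}(\beta')\ \le_T\ \text{SUM}(\beta)\ \le_T\ \text{INFER}(\beta)$$

for a suitable $\beta'>2$ with $\beta'\ne4$.

The last reduction holds for every $\beta$ (Section 5.1). The middle one is needed only for $\beta<2$. It fuses two or three variables into one, which multiplies the exponent by $4$ or $9$ (Section 5.3). The first reduction is the core of the proof (Sections 5.4–5.6).

The three exceptions appear at specific points. At $\beta=4$, one of the two determinants of the second-order operator disappears. At $\beta=2$, a two-site cluster neither differentiates nor fuses. At $\beta=1$, fusion leads only to exponent $4$.

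## 4 Inference with the Exponents 1, 2 and 4

Let $m_k=\int x^kw(x)\,dx$. The following identities hold for real weights with finite absolute moments (Andréief, 1886; de Bruijn, 1955; see Forrester, 2010):

$$\beta=2:\quad Z_n[w]=\det(m_{j+k})_{0\le j,k<n},$$

$$\beta=4:\quad Z_n[w]=\operatorname{Pf}\big((k-j)\,m_{j+k-1}\big)_{0\le j,k<2n},$$

$$\beta=1:\quad Z_n[w]=\operatorname{Pf}\Big(\iint_{x<x'}(x^jx'^k-x^kx'^j)\,w(x)w(x')\,dx\,dx'\Big)_{0\le j,k<n}.$$

In the last formula, when $n$ is odd, the matrix is extended skew-symmetrically by a final column $(m_j)_{j<n}$.

**Algorithm 'Moment Elimination'**

To compute $Z_n[w_{\mathbf y}]$, cut the weight off outside an interval $[-L,L]$, and replace $\gamma$ by a Taylor polynomial. Call the result $\tilde w$. Evaluate the appropriate formula for $Z_n[\tilde w]$ in rational arithmetic. Do this for both integrals in Equation 1, and return the resulting quotient.

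**Theorem 2** *For $\beta\in\{1,2,4\}$, 'Moment Elimination' solves INFER($\beta$) in polynomial time.*

**Proof** For any unary $K$, an integer $L$ and a Taylor degree of polynomial size give $\|w_{\mathbf y}-\tilde w\|\le2^{-K}$. The weight $\tilde w$ is piecewise polynomial with rational data. Hence the matrix entries, and then the determinant or Pfaffian, are found exactly in polynomial time. Equation 2 bounds the error. The denominator in Equation 1 is at least $2^{-\rm poly}$, so a polynomial $K$ suffices. ∎

The algorithm eliminates all hidden variables at once. It keeps a moment matrix in place of a pairwise form.

## 5 Hardness for All Other Rational Exponents

### 5.1 Observations Simulate Point Masses

We take limits by extrapolation, so that the sites in our queries remain well spaced.

**Lemma 3** *Let $F$ be analytic on a neighbourhood of the disc $|u|\le3$, with $|F|\le M$ on the disc. Let $0<\delta\le1/K$. Suppose that a polynomial $P$ of degree less than $K$ satisfies $|P(k\delta)-F(k\delta)|\le\eta$ for $k=1,\dots,K$. Then for $u\in[0,1]$,*

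$$|P(u)-F(u)|\le2M\,2^{-K}+K\delta^{-K}\eta .$$

**Lemma 4** *SUM($\beta$) $\le_T$ INFER($\beta$) for every rational $\beta>0$.*

Both proofs are in Section 9. From now on we work only with site sums.

### 5.2 Clusters of Sites

**Definition 3 (*Gadget*)** A gadget has a finite set $\Xi\subset\mathbb Q$ of offsets, algebraic weights $\omega(\xi)$, a rational $\kappa$, and integers $k(q)\ge0$ for $0\le q\le|\Xi|$. With $\Omega(S)=\Delta(S)^\beta\prod_{\xi\in S}\omega(\xi)$, we require

$$\sum_{S\subseteq\Xi,\ |S|=q}\Omega(S)\,P(S)=0\tag{3}$$

for every homogeneous symmetric polynomial $P$ in $q$ variables of degree less than $k(q)$. The *cost* of occupancy $q$ is

$$v(q)=\beta\binom q2-\kappa q+k(q).$$

An occupancy is *admissible* if it minimizes $v$.

Place gadgets from a fixed finite list at a well-spaced set of computable centres $a$. For each centre, let $f_a$ be a computable function that is analytic and bounded by $2^{\rm poly}$ on a disc of radius 1/poly about $0$. For a vector $\mathbf q=(q_a)$ of occupancies, introduce displacements $\eta_a=(\eta_{a,1},\dots,\eta_{a,q_a})$, and put

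$$H_{\mathbf q}(\eta)=\prod_{a<a'}\prod_{i,j}(a'-a+\eta_{a',j}-\eta_{a,i})^\beta\ \prod_{a,i}f_a(\eta_{a,i}).$$

Let $H^*_{\mathbf q}$ be the part of its Taylor series that is homogeneous of degree $k_a(q_a)$ in $\eta_a$ for every $a$.

**Lemma 5** *With an oracle for SUM($\beta$), one can compute*

$$\Lambda=\sum_{\mathbf q}\ \sum_{\substack{S_a\subseteq\Xi_a\\|S_a|=q_a}}H^*_{\mathbf q}\big((S_a)_a\big)\prod_a\Omega_a(S_a),$$

*where $\mathbf q$ ranges over the vectors with admissible entries and a given sum $n$.*

**Proof** Choose $\varepsilon_0=1/{\rm poly}$ so that, for complex $|\varepsilon|\le2\varepsilon_0$, every $\varepsilon\xi$ lies in the discs above and has modulus less than a quarter of the smallest gap between centres. For real $0<\varepsilon\le\varepsilon_0$, take the sites $a+\varepsilon\xi$ with weights $\varepsilon^{-\kappa_a}\omega_a(\xi)f_a(\varepsilon\xi)$. Grouping the site sum by occupancies gives

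$$D(\varepsilon)=\sum_{\mathbf q:\ \sum q_a=n}\varepsilon^{\sum_a\left(\beta\binom{q_a}2-\kappa_aq_a\right)}G_{\mathbf q}(\varepsilon),\qquad G_{\mathbf q}(\varepsilon)=\sum_{|S_a|=q_a}H_{\mathbf q}\big((\varepsilon S_a)_a\big)\prod_a\Omega_a(S_a).$$

Each $G_{\mathbf q}$ is analytic and bounded by $2^{\rm poly}$ for $|\varepsilon|\le2\varepsilon_0$.

The function $H_{\mathbf q}$ is symmetric in each $\eta_a$. By Equation 3, a Taylor component of degree less than $k_a(q_a)$ in some $\eta_a$ contributes nothing. Hence $G_{\mathbf q}=\varepsilon^{\sum k_a(q_a)}\tilde G_{\mathbf q}$, where $\tilde G_{\mathbf q}$ is analytic and $\tilde G_{\mathbf q}(0)$ is the inner sum in the statement. By the maximum principle, $\tilde G_{\mathbf q}$ is also bounded by $2^{\rm poly}$.

Let $v^*=\sum_a\min v_a$, and let $b$ be a common denominator of $\beta$ and the $\kappa_a$. Substitute $\varepsilon=\varepsilon_0(u/3)^b$. Then

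$$F(u)=\varepsilon^{-v^*}D(\varepsilon)=\sum_{\mathbf q}\varepsilon^{\sum_av_a(q_a)-v^*}\,\tilde G_{\mathbf q}(\varepsilon)$$

involves only nonnegative integer powers of $u$. It is analytic near $|u|\le3$, it is bounded there by $2^{\rm poly}$, and $F(0)=\Lambda$. At $u=1/K,2/K,\dots,1$ the sites are well spaced, because $b$ is a constant. The oracle supplies these values, and Lemma 3 gives $F(0)$ with $K$ polynomial. ∎

### 5.3 Raising the Exponent

**Gadget 'Pair'.** The offsets are $0,1$, with weights $-1,1$, and $\kappa=\beta/2$. The weights sum to zero, so we may take $k=(0,1,0)$. The costs are $(0,\ 1-\beta/2,\ 0)$, and $\Omega(\Xi)=-1$.

**Gadget 'Triple'.** The offsets are $-1,0,1$, and $\kappa=\beta$. The middle weight is $1$, and the outer weights $\omega_\pm$ are the roots of $z^2+z+2^{-\beta}$. The sums of $\Omega$ over singletons and over pairs are

$$1+\omega_++\omega_-=0,\qquad \omega_++\omega_-+2^\beta\omega_+\omega_-=0.$$

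So we may take $k=(0,1,1,0)$. The costs are $(0,\ 1-\beta,\ 1-\beta,\ 0)$, and $\Omega(\Xi)=1$.

**Lemma 6** *If $\beta<2$ and $\beta\ne1$, then SUM($\beta'$) $\le_T$ SUM($\beta$) for some rational $\beta'>2$ with $\beta'\ne4$.*

**Proof** For $\beta<2$, the admissible occupancies of 'Pair' are $0$ and $2$. Given an instance of SUM($4\beta$), put a 'Pair' at every site $a$, with a constant $f_a$ such that $-f_a^2=w(a)$. Two full clusters interact through $|a-a'|^{4\beta}$. So Lemma 5, with total occupancy $2n$, computes the given site sum. Thus SUM($4\beta$) $\le_T$ SUM($\beta$) for $\beta<2$.

In the same way, 'Triple' with $f_a^3=w(a)$ gives SUM($9\beta$) $\le_T$ SUM($\beta$) for $\beta<1$.

Multiply $\beta$ by $4$ until it reaches a value $\beta_1\in[1/2,2)$. If $\beta_1\notin\{1/2,1\}$, take $\beta'=4\beta_1$. If $\beta_1=1/2$, take $\beta'=9/2$. If $\beta_1=1$, the sequence passed through $1/4$, because $\beta\neq1$; take $\beta'=9/4$. The number of steps is a constant. ∎

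### 5.4 A Second-Order Gadget

For the rest of Section 5, up to the proof of Theorem 1, assume $\beta>2$ and $\beta\ne4$. Now the only admissible occupancy of 'Pair' is $1$, with $k(1)=1$. We need two more gadgets. Write $p_k(S)=\sum_{\xi\in S}\xi^k$.

**Gadget 'Point'.** It has the single offset $0$, with weight $1$, and $\kappa=1$, $k=(0,0)$. Its only admissible occupancy is $1$.

**Gadget 'Quad'.** Fix a rational $c>1$, and put $d_\pm=c\pm1$. The offsets $1,-1,c,-c$ have weights $1,-1,\tau,-\tau$, where $\tau$ solves

$$2^\beta+(2c)^\beta\tau^2=2\tau\,(d_-^\beta-d_+^\beta).\tag{4}$$

The discriminant of this equation is $4J$, where $J=(d_+^\beta-d_-^\beta)^2-(4c)^\beta$. Since $d_+^2=d_-^2+4c$ and $\beta/2>1$, we have $J>0$. So $\tau$ is real and nonzero. The two-element subsets are as follows.

| $S$ | $\Omega(S)$ | $p_1(S)^2$ | $p_2(S)$ |
|---|---|---|---|
| $\{1,-1\}$ | $-2^\beta$ | $0$ | $2$ |
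| $\{c,-c\}$ | $-(2c)^\beta\tau^2$ | $0$ | $2c^2$ |
| $\{1,c\}$ and $\{-1,-c\}$ | $\tau d_-^\beta$ | $d_+^2$ | $1+c^2$ |
| $\{1,-c\}$ and $\{-1,c\}$ | $-\tau d_+^\beta$ | $d_-^2$ | $1+c^2$ |

Reflection gives $\Omega(-S)=(-1)^{|S|}\Omega(S)$. Hence $\Omega$ sums to zero for $q=1$ and $q=3$, and $\Omega p_1$ sums to zero for $q=2$. By Equation 4, $\Omega$ also sums to zero for $q=2$. So we may take $k=(0,1,2,1,0)$. With $\kappa=3\beta/2$, the differences $v(q)-v(2)$ are

$$(2\beta-2,\ \ \beta/2-1,\ \ 0,\ \ \beta/2-1,\ \ 2\beta-2).$$

Thus the only admissible occupancy is $2$. Define

$$A=\sum_{|S|=2}\Omega(S)p_1(S)^2,\quad B=\sum_{|S|=2}\Omega(S)p_2(S),\quad \lambda=\frac{\beta A+\sqrt\beta B}2,\quad \mu=\frac{\beta A-\sqrt\beta B}2 .$$

**Lemma 7** *For $\beta>2$ and $\beta\ne4$, there is a rational $c>1$ with $\lambda\mu\ne0$.*

**Proof** The table and Equation 4 give

$$A=2\tau\,(d_-^\beta d_+^2-d_+^\beta d_-^2),\qquad B=(c^2-1)\big(2^\beta-(2c)^\beta\tau^2\big).$$

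Squaring Equation 4 and subtracting $4(4c)^\beta\tau^2$ gives $\big(2^\beta-(2c)^\beta\tau^2\big)^2=4\tau^2J$. Put $x=(d_-/d_+)^2$, so that $4c=d_+^2(1-x)$. Then

$$\lambda\mu=-\tfrac\beta4\,(B^2-\beta A^2)=-\beta\tau^2d_+^{2\beta+4}\,\Psi(x),$$

where

$$\Psi(x)=x\big[(1-x^{\beta/2})^2-(1-x)^\beta\big]-\beta\,(x-x^{\beta/2})^2 .$$

As $c$ decreases to $1$, $x$ tends to $0$, and

$$\Psi(x)=(2\beta-2)\,x^{1+\beta/2}-\tfrac{\beta(\beta-1)}2\,x^3+O(x^\beta+x^4).$$

The first term dominates when $2<\beta<4$. The second dominates when $\beta>4$. In both cases $\Psi(x)\ne0$ for $c$ close to $1$. ∎

We fix such a $c$. Then $\lambda$ and $\mu$ are nonzero real algebraic constants. For $\beta=4$, both parts of $\Psi$ equal $4x^2(1-x)^2$, so $\Psi$ vanishes identically.

### 5.5 From Exponent β to Determinants

Let $E_a^k$ be the linear functional $g\mapsto g^{(k)}(a)/k!$ on polynomials. We evaluate wedge products by $(F_1\wedge\dots\wedge F_n)(g_1,\dots,g_n)=\det\big(F_i(g_j)\big)$, extended linearly. Put

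$$O_a=\lambda\,E_a^0\wedge E_a^3+\mu\,E_a^1\wedge E_a^2 .$$

**Lemma 8** *Let a well-spaced set of computable centres be partitioned into $\mathcal A_0,\mathcal A_1,\mathcal A_2$, and let $n=|\mathcal A_0|+|\mathcal A_1|+2|\mathcal A_2|$. With an oracle for SUM($\beta$), one can compute*

$$\Theta=\Big(\bigwedge_{a\in\mathcal A_1}E_a^1\wedge\bigwedge_{a\in\mathcal A_0}E_a^0\wedge\bigwedge_{a\in\mathcal A_2}O_a\Big)(1,x,\dots,x^{n-1}).$$

**Proof** Put 'Point', 'Pair' and 'Quad' at the centres in $\mathcal A_0$, $\mathcal A_1$ and $\mathcal A_2$, respectively. The only admissible vector has $q_a=2$ on $\mathcal A_2$ and $q_a=1$ elsewhere. Also $k_a(q_a)=j$ for $a\in\mathcal A_j$. Define

$$G=\prod_{a<a'}(a'-a)^{q_aq_{a'}},\qquad C(\eta)=\prod_{a<a'}\prod_{i,j}\Big(1+\frac{\eta_{a',j}-\eta_{a,i}}{a'-a}\Big).$$

Expand $\log C$, and separate the terms in one variable from those in two:

$$\log C=\sum_{a,i}\ell_a(\eta_{a,i})+\sum_{a<a'}\sum_{k,l\ge1}c^{aa'}_{kl}\,p_k(\eta_a)\,p_l(\eta_{a'}).$$

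Here the $c^{aa'}_{kl}$ depend only on the centres, and

$$\ell_a(z)=\sum_{a'\ne a}q_{a'}\log\Big(1+\frac z{a-a'}\Big)=\sum_{k\ge1}h_{a,k}z^k .$$

Introduce formal variables $t_{a,k}$ and the series

$$\Phi(t)=\exp\Big(\sum_{a,k}h_{a,k}t_{a,k}+\sum_{a<a'}\sum_{k,l\ge1}c^{aa'}_{kl}\,t_{a,k}t_{a',l}\Big).$$

Then $C=\Phi(p)$, where $p$ denotes the substitution $t_{a,k}=p_k(\eta_a)$.

Choose $f_a=\exp\big((\sqrt\beta-\beta)\ell_a\big)$. These functions satisfy the assumptions of Lemma 5. In $\log H_{\mathbf q}$, the bilinear part of $\log C$ is multiplied by $\beta$, while the linear part is multiplied by $\sqrt\beta$. Therefore

$$H_{\mathbf q}=G^\beta\,\Phi(\sqrt\beta\,p).\tag{5}$$

Write $\partial_{a,k}=\partial/\partial t_{a,k}$. Under the substitution, $t_{a,k}$ has degree $k$ in $\eta_a$. So the parts of degree $0$, $1$ and $2$ in $\eta_a$ come from the Taylor terms

$$1,\qquad t_{a,1}\partial_{a,1},\qquad \tfrac12t_{a,1}^2\partial_{a,1}^2+t_{a,2}\partial_{a,2}.$$

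We sum these against $\Omega_a$. For 'Pair', $\sum\Omega p_1=1$. Lemma 5 therefore computes $\Lambda=G^\beta\beta^{|\mathcal A_1|/2}\,\Upsilon$, where

$$\Upsilon=\prod_{a\in\mathcal A_1}\partial_{a,1}\prod_{a\in\mathcal A_2}\Big(\tfrac{\beta A}2\,\partial_{a,1}^2+\sqrt\beta B\,\partial_{a,2}\Big)\Phi\ \Big|_{t=0}.$$

Now consider the Vandermonde determinant of the $n$ points $a+\eta_{a,i}$, with rows ordered as in $\Theta$. It equals

$$\pm\,G\prod_{a\in\mathcal A_2}(\eta_{a,2}-\eta_{a,1})\ \Phi(p),\tag{6}$$

with a sign determined by the order of the centres. In the determinant, extracting the coefficient of $\eta_{a,i}^k$ replaces the corresponding row by $E_a^k$.

In Expression 6, for $a\in\mathcal A_1$, extracting the coefficient of $\eta_{a,1}$ applies $\partial_{a,1}$. For $a\in\mathcal A_2$, dropping the index $a$, the part of degree three is

$$(\eta_2-\eta_1)\Big[\tfrac12(\eta_1+\eta_2)^2\,\partial_1^2+(\eta_1^2+\eta_2^2)\,\partial_2\Big].$$

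Its coefficient of $\eta_2^3$ is $\frac12\partial_1^2+\partial_2$. Its coefficient of $\eta_1\eta_2^2$ is $\frac12\partial_1^2-\partial_2$. Hence $O_a$ corresponds to

$$\tfrac{\lambda+\mu}2\,\partial_1^2+(\lambda-\mu)\,\partial_2=\tfrac{\beta A}2\,\partial_1^2+\sqrt\beta B\,\partial_2 .$$

Thus $\Theta=\pm G\,\Upsilon$, which we obtain from $\Lambda$. ∎

### 5.6 Counting Matchings

The quantity $\Theta$ depends only on the positions of the centres. We encode a graph in the polynomial whose roots are the centres in $\mathcal A_1$.

**Theorem 9** *For rational $\beta>2$ with $\beta\ne4$, SUM($\beta$) is #P-hard.*

**Proof** Let a bipartite graph have edges $1,\dots,r$. Put $L_{ik}=1$ if edges $i$ and $k$ have the same left endpoint, and $L_{ik}=0$ otherwise. Define $R$ in the same way from right endpoints. The principal submatrix $L_S$ is the identity if the edges of $S$ have distinct left endpoints, and it has two equal rows otherwise. So, as in Gillenwater (2014), the number of matchings is

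$$\mathcal M=\sum_{S\subseteq\{1,\dots,r\}}\det L_S\,\det R_S .$$

Take $\mathcal A_0=\{0,1,\dots,r\}$ and $\mathcal A_2=\{r+1,\dots,2r\}$, and let $\nu=6r^2+6r$. For any polynomial $W$, define

$$I_k(x)=\int_0^xW(s)\,s^k\,ds,\qquad T(W)=\Big(\bigwedge_{j=1}^rE_j^0\wedge\bigwedge_{i=1}^rO_{r+i}\Big)(I_0,\dots,I_{3r-1}).$$

Then $T$ is a homogeneous polynomial of degree $3r$ in the coefficients of $W$.

*Step 1: computing $T$.* First let $W$ be monic of degree $\nu$, with one real root within $1/4$ of each of $2r+1,\dots,2r+\nu$. Let $\mathcal A_1$ be its set of roots. The centres are well spaced, and $n=\nu+3r+1$.

In $\Theta$, replace the monomial basis by

$$x,\dots,x^\nu;\qquad 1;\qquad I_0,\dots,I_{3r-1}.$$

These polynomials have distinct degrees, so the change multiplies $\Theta$ by $\pm\prod_{k<3r}(\nu+k+1)^{-1}$, with a known sign. For $a\in\mathcal A_1$, the functional $E_a^1$ vanishes on $1$ and on every $I_k$, because $W(a)=0$. The functional $E_0^0$ vanishes on all basis elements except $1$.

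Every determinant in the expansion of $\Theta$ is therefore block triangular. Its first block has determinant $\pm\nu!\,\Delta(\mathcal A_1)$, and its second block is $1$. The last blocks, with their coefficients, sum to $T(W)$. So Lemma 8 computes $T(W)$.

Now let $W^*$ be any real polynomial of degree less than $\nu$, with computable coefficients bounded by $2^{\rm poly}$. Put $W_0=\prod_{k=1}^\nu(x-2r-k)$. At the points $2r+k\pm1/4$ we have $|W_0|\ge4^{-\nu}$. Hence for $|\theta|\le2^{-\rm poly}$, the polynomial $W_0+\theta W^*$ has the same signs there as $W_0$. It is of the kind just treated, and its roots can be found by bisection.

The value $T(W_0+\theta W^*)$ is a polynomial in $\theta$ of degree at most $3r$. Its coefficient of $\theta^{3r}$ is $T(W^*)$. So interpolation computes $T(W^*)$.

*Step 2: choosing $W^*$.* Let $\mathcal H$ be the space of polynomials of degree less than $3r$. We regard $E_a^k$ as a functional on $\mathcal H$, by applying it to $\int_0^xW^*h$ for $h\in\mathcal H$. For $1\le i\le r$, define

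$$\mathbf e_i(h)=h(r+i),\qquad \mathbf f_i(h)=h'(r+i)/2,\qquad \mathbf g_i(h)=h''(r+i)/6 .$$

By Hermite interpolation, these $3r$ functionals form a basis of the dual of $\mathcal H$. We construct $W^*$ so that, for all $i$,

$$E^1_{r+i}=\mathbf e_i,\quad E^2_{r+i}=\mathbf f_i,\quad E^3_{r+i}=\mathbf g_i,\quad E^0_{r+i}=\tfrac\mu\lambda(L\mathbf e)_i,\quad E^0_i=\mathbf g_i-(R\mathbf f)_i.\tag{7}$$

Take $W^*=Y^{(3r)}$, where $Y^{(k)}(0)=0$ for $k<3r$. Integration by parts gives

$$E_a^0(h)=\int_0^aW^*h=\sum_{k=0}^{3r-1}(-1)^k\,Y^{(3r-1-k)}(a)\,h^{(k)}(a).$$

For fixed $a$, the functionals $h\mapsto h^{(k)}(a)$ with $k<3r$ form a basis of the dual of $\mathcal H$. So at each $a=1,\dots,2r$, a choice of $Y(a),\dots,Y^{(3r-1)}(a)$ makes $E_a^0$ any prescribed functional. This gives the last two conditions of Equation 7. The first three hold if $(Y^{(3r)},Y^{(3r+1)},Y^{(3r+2)})=(1,0,0)$ at every $r+i$.

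These are $3r(2r+1)+3r=\nu$ Hermite conditions. They determine a real $Y$ of degree less than $\nu$. Its coefficients solve a linear system with an integer matrix of polynomial size, so they are computable and bounded by $2^{\rm poly}$.

*Step 3: evaluating $T(W^*)$.* By Equation 7, $T(W^*)$ is the value, on the monomial basis of $\mathcal H$, of

$$\mu^r\bigwedge_{j=1}^r\big(\mathbf g_j-(R\mathbf f)_j\big)\wedge\bigwedge_{i=1}^r\big((L\mathbf e)_i\wedge\mathbf g_i+\mathbf e_i\wedge\mathbf f_i\big).$$

Because of the first product, we may replace $\mathbf g_i$ by $(R\mathbf f)_i$ in the second. Expand the second product according to the set $S$ of indices at which the first summand is chosen:

$$\bigwedge_i\big((L\mathbf e)_i\wedge(R\mathbf f)_i+\mathbf e_i\wedge\mathbf f_i\big)=\sum_S\det L_S\det R_S\ \bigwedge_i(\mathbf e_i\wedge\mathbf f_i).$$

This form contains every $\mathbf f_i$, so the terms $(R\mathbf f)_j$ in the first product drop out. Therefore

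$$T(W^*)=\mu^r\,\mathcal M\cdot\Big(\bigwedge_j\mathbf g_j\wedge\bigwedge_i(\mathbf e_i\wedge\mathbf f_i)\Big)(1,x,\dots,x^{3r-1}).$$

The last factor is an explicit nonzero rational determinant. We compute $\mathcal M$ within $1/3$ and round. ∎

**Proof of Theorem 1** Theorem 2 covers $\beta\in\{1,2,4\}$. For every other rational $\beta>0$, Theorem 9 and Lemma 6 show that SUM($\beta$) is #P-hard. Lemma 4 transfers the hardness to INFER($\beta$). ∎

## 6 Other Repulsive Potentials

When the unary potential is part of the input, the behaviour of the pairwise potential near one point is enough for hardness.

**Theorem 10** *Fix a rational $\beta>0$ outside $\{1,2,4\}$, and an open interval $I$ containing a rational $x_0$. Let $\phi\ge0$ be a fixed bounded, measurable, symmetric function on $I^2$. Suppose that for some $c>0$,*

$$\phi(x,x')=|x-x'|^\beta\big(c+O(|x-x_0|+|x'-x_0|)\big)$$

*near $(x_0,x_0)$. The input is $n$ and $t$ in unary, and a compactly supported step function $w\ge0$ on $I$ with rational breakpoints and values. Then it is #P-hard to compute*

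$$\int_{I^n}\prod_{i<j}\phi(x_i,x_j)\prod_iw(x_i)\,dx$$

*within $2^{-t}$.*

**Proof** Take an instance of SUM($\beta$) with positive weights, and let $\varepsilon=2^{-K}$. Spread the weight of each site $s$ uniformly over $[x_0+\varepsilon s,\ x_0+\varepsilon s+\varepsilon^2]$. For two points in the intervals of sites $s$ and $s'$, possibly equal,

$$\varepsilon^{-\beta}\phi=c\,|s-s'|^\beta+O\big({\rm poly}(Q)\,\varepsilon^{\min(\beta,1)}\big).$$

So the integral, divided by $n!\,\varepsilon^{\beta\binom n2}$, is within $2^{{\rm poly}(n,Q)}\varepsilon^{\min(\beta,1)}$ of $c^{\binom n2}D$. The case $n=2$, with sites $0,1$ and unit weights, computes $c$. A polynomial $K$ then gives $D$. ∎

For these exponents, the theorem covers the circular potential $|\sin((x-x')/2)|^\beta$ and the saturating potential $|\tanh(x-x')|^\beta$. It also covers the product of $|x-x'|^\beta$ with a Relational Normal of Choi et al. (2010).

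For even $\beta$, there is a purely algebraic consequence. Put $m_k=\sum_sw(s)s^k$, and expand the $\beta$ Vandermonde determinants in $D$. This gives the Hankel hyperdeterminant (Luque & Thibon, 2003)

$$D=\frac1{n!}\sum_{\sigma_1,\dots,\sigma_\beta}\ \prod_{j=1}^\beta\operatorname{sgn}\sigma_j\ \prod_{i=0}^{n-1}m_{\sigma_1(i)+\dots+\sigma_\beta(i)},$$

where the $\sigma_j$ are permutations of $\{0,\dots,n-1\}$. By Theorem 1, evaluating it on rational inputs $m_k$ is #P-hard for every fixed even order $\beta\ge6$.

## 7 Related Work

Choi et al. (2010) eliminate variables from a single atom with Gaussian pairwise potentials by updating one parameter. We study the same model structure with a different potential. For discrete models, Van den Broeck (2011) defines liftability as polynomial time in the domain size, and Van den Broeck and Davis (2012) add unary evidence. The hardness results of Beame et al. (2015) use logical structure that is absent from our two-parfactor model.

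Dyson (1962) derives the exponents $1,2,4$ from a classification of symmetries. The formulas of Section 4 are due to Andréief (1886) and de Bruijn (1955). For general $\beta$, the normalizing constant without observations has a product formula (Forrester & Warnaar, 2008), and the unconditioned model can be sampled through tridiagonal matrices (Dumitriu & Edelman, 2002). Hyperdeterminant and hyperpfaffian expressions are known for some further integer exponents (Luque & Thibon, 2003; Sinclair, 2012; Sinclair & Wells, 2025). These expressions do not supply polynomial-time algorithms for general observations. We know of no earlier hardness theorem for the correlation functions of $\beta$-ensembles.

The closest hardness results have arbitrary matrices as input. They concern mixed discriminants and sums of squared principal minors (Gurvits, 2005), and products or powers of determinantal point processes (Gillenwater, 2014; Ohsaka & Matsuoka, 2021). A site sum is a sum of $(\beta/2)$-th powers of principal minors of a Vandermonde Gram matrix. Hardness for general matrices does not carry over to this setting: squared minors are hard in general, yet here they give the tractable case $\beta=4$.

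Our proof uses several known ideas. Ivanov (2017) shows that exterior products of rank-two two-forms are #P-hard, and Step 3 of Theorem 9 is an instance of that mechanism. The passage between power-sum derivatives and wedge products in Lemma 8 is a small case of the boson–fermion correspondence (Miwa et al., 2000). Cutting out spaces of polynomials by first-order conditions was suggested by the adelic Grassmannian (Wilson, 1998). Reductions by interpolation go back to Valiant (1979).

## 8 Conclusion and Future Work

We classified exact inference with observations in the Gaussian $\beta$-ensemble, for every fixed rational $\beta>0$. It takes polynomial time for $\beta=1,2,4$ and is #P-hard otherwise. So efficient exact inference in RCMs does extend beyond Gaussian potentials, but, unless FP = #P, in this family it does so at only three exponents.

The result has three limitations. First, our extrapolation uses the rationality of $\beta$. Second, hardness requires exponentially small error and a growing number of observations, so it does not exclude approximation with inverse-polynomial error. Third, Theorem 10 does not classify general potentials that vanish to order $1$, $2$ or $4$ on the diagonal. Deciding which of those are tractable is a natural next problem.

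## 9 Appendix

**Proof of Lemma 3** Let $P^\circ$ interpolate $F$ exactly at the nodes, and put $V(u)=\prod_{k=1}^K(u-k\delta)$. Hermite's remainder formula gives

$$F(u)-P^\circ(u)=\frac1{2\pi i}\oint_{|\zeta|=3}\frac{V(u)\,F(\zeta)}{V(\zeta)\,(\zeta-u)}\,d\zeta .$$

The nodes and $u$ lie in $[0,1]$. Hence $|V(u)|\le1$, $|V(\zeta)|\ge2^K$ and $|\zeta-u|\ge2$, so the remainder is at most $\frac32M2^{-K}$. Each of the $K$ Lagrange basis polynomials is bounded by $\delta^{-K}$ on $[0,1]$. Therefore $|P-P^\circ|\le K\delta^{-K}\eta$ there. ∎

**Proof of Lemma 4** We enlarge, in three steps, the class of weights for which the oracle lets us compute $Z_n$. Factors written $2^{{\rm poly}(n)}$ do not depend on the parameter $K$.

*Step 1: weights given by observations.* Let $y_1,\dots,y_m$ be distinct rationals of absolute value at most poly, and put $N=n+m$. Mehta's integral (see Forrester & Warnaar, 2008) states that

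$$N!\,Z_N[\gamma]=(2\pi)^{N/2}\prod_{j=1}^N\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)},$$

and this number is computable. Add the observations one at a time. Equation 1 and one oracle call give each new partition function from the previous one. Each step divides by a value $w_{(y_1,\dots,y_{j-1})}(y_j)\ge2^{-\rm poly}$. So we can compute $Z_n[w_{\mathbf y}]$.

By Equation 2, this value is Hölder continuous in $\mathbf y$, with exponent $\min(\beta,1)$ and constant $2^{\rm poly}$. So the $y_j$ may also be distinct computable reals.

*Step 2: analytic weights.* Let $g$ be entire, and real and computable on the real line. Suppose that $|g|\le1$ on a strip $|\operatorname{Im}x|\le h$ with $h\ge1/{\rm poly}$. We show how to compute $Z_n[g\gamma]$.

This number is the coefficient of $\theta^n$ in the polynomial $Z_n[(1+\theta g)\gamma]$. By interpolation, it suffices to compute that polynomial for $0\le\theta\le\theta_0$. We choose the constant $\theta_0>0$ so that $f=(1+\theta g)^{1/\beta}$ is analytic and satisfies $|f-1|\le1/100$ on the strip.

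Let $K\ge1/h$ be a large integer, and put

$$L=K^4,\qquad d=4K^6,\qquad U=200Ld .$$

We use the following approximation theorem (Trefethen, 2013, Theorem 8.2). If a function is analytic and bounded by $M$ inside the Bernstein ellipse with parameter $\rho>1$, then its Chebyshev interpolant of degree $d$ has error at most $4M\rho^{-d}/(\rho-1)$ on $[-1,1]$.

Apply this to $f(Lx)$ with $\rho=1+1/(KL)$. The error is at most $5K^5e^{-2K}$. After rounding, we obtain a rational polynomial $P_1$ of degree at most $d$ with $|P_1-f|\le2^{-K}$ on $[-L,L]$. Define

$$P_0(x)=\prod_{j=1}^{d+1}\Big(1-\frac x{jU}\Big),\qquad P_u=(1-u)P_0+uP_1 .$$

On $[-L,L]$, both $P_0$ and $P_1$ are within $1/50$ of $1$. Hence $|P_u-1|\le7/50$ there for complex $|u|\le3$. It follows that

$$F(u)=Z_n\big[P_u^\beta\,\gamma\,\mathbf 1_{[-L,L]}\big]$$

is analytic near $|u|\le3$ and bounded by $2^{{\rm poly}(n)}$. By Equation 2, $F(1)$ is within $2^{{\rm poly}(n)}(2^{-K}+e^{-L^2/4})$ of the desired value.

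For small $u>0$, the oracle approximates $F(u)$, as we now show. At the points $(j+\frac12)U$ with $0\le j\le d+1$, the polynomial $P_0$ alternates in sign and has modulus at least $(2d+2)^{-d-1}$. At the same points, Chebyshev's growth bound gives $|P_1(x)|\le2(2|x|/L)^d\le d^{O(d)}$.

So there is a constant integer $c_0$ such that, for $0<u\le d^{-c_0d}$, the polynomial $P_u$ has the same signs as $P_0$ at these points. It has degree $d+1$. Hence its roots are real numbers $y_j\in\big((j-\frac12)U,(j+\frac12)U\big)$ for $1\le j\le d+1$, which we find by bisection. Thus

$$P_u(x)=P_u(0)\prod_j(1-x/y_j).$$

The weight $|P_u|^\beta\gamma$ is therefore a computable multiple of $w_{\mathbf y}$, and Step 1 computes $Z_n[|P_u|^\beta\gamma]$. Moreover, $\sum_j1/y_j\le1$, so $|P_u(x)|\le2e^{|x|}$ on the real line. By Equation 2, the computed quantity differs from $F(u)$ by at most $2^{{\rm poly}(n)}e^{-L^2/4}$.

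Apply Lemma 3 with $\delta=d^{-c_0d}/K$, and evaluate at $u=1$. Since $\log(K\delta^{-K})=O(K^7\log K)$, the total error is at most

$$2^{{\rm poly}(n)}\Big(2^{-K}+e^{O(K^7\log K)-K^8/4}\Big).$$

A polynomial $K$ gives the requested precision.

*Step 3: point masses.* Take an instance of SUM($\beta$) with positive weights. The sum $D$ is homogeneous in the sites and in the weights. After rescaling, we may assume that $|s|\le1$, that the gaps are at least $\sigma=Q^{-2}$, and that $\sum_sw(s)=1$. For $0<h\le1/2$, put

$$w_h(x)=\sum_s\frac{w(s)}{h\sqrt{2\pi}}\,e^{-(x-s)^2/(2h^2)} .$$

For real $x$ we have $x^2/2\le(x-s)^2+1$. It follows that $|w_h/\gamma|\le e^{3/2}/(h\sqrt{2\pi})<2/h$ on the strip $|\operatorname{Im}x|\le h$. So Step 2, applied to $g=hw_h/(2\gamma)$, computes $Z_n[w_h]$ whenever $h\ge1/{\rm poly}$.

With independent standard normal variables $\xi_i$,

$$Z_n[w_h]=\frac1{n!}\sum_{s_1,\dots,s_n}\ \prod_iw(s_i)\ \ \mathbb E\big[\Delta(s_1+h\xi_1,\dots,s_n+h\xi_n)^\beta\big].$$

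Take a new large integer $K$. Let $b$ be the denominator of $\beta$, and substitute $h=h_0(u/3)^b$ with $h_0=\sigma/(8K)$. Let $F(u)$ be the displayed expression with the expectation restricted to the event $\mathcal E=\{\max_i|\xi_i|\le K\}$. For $0<u\le1$, the Cauchy–Schwarz inequality shows that this restriction changes the value by at most $2^{{\rm poly}(n)}e^{-K^2/4}$.

On $\mathcal E$, we have $|h(\xi_i-\xi_j)|\le\sigma/4$ for all complex $|u|\le3$. A pair with $s_i\ne s_j$ contributes the analytic factor

$$|s_i-s_j|^\beta\Big(1+\frac{h(\xi_i-\xi_j)}{s_i-s_j}\Big)^\beta .$$

A pair with $s_i=s_j$ contributes $h_0^\beta\,|\xi_i-\xi_j|^\beta\,(u/3)^{b\beta}$, which is a monomial in $u$ of positive integer degree. Thus $F$ extends analytically to a neighbourhood of $|u|\le3$. It is bounded on that disc by $3^{\beta n^2}$, and $F(0)=\Pr(\mathcal E)\,D$.

At $u=1/K,\dots,1$ we have $h\ge h_0(3K)^{-b}\ge1/{\rm poly}$. Lemma 3, with $\delta=1/K$, therefore gives $D$ with error at most

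$$2^{{\rm poly}(n)}\big(2^{-K}+K^{K+1}e^{-K^2/4}\big).$$

A polynomial $K$ completes the reduction. ∎

## References

Andréief, C. (1886). Note sur une relation entre les intégrales définies des produits des fonctions. *Mém. Soc. Sci. Phys. Nat. Bordeaux*, 2.

Beame, P., Van den Broeck, G., Gribkoff, E., & Suciu, D. (2015). Symmetric weighted first-order model counting. *PODS*.

Choi, J., Amir, E., & Hill, D. J. (2010). Lifted inference for relational continuous models. *UAI*. arXiv:1203.3473.

de Bruijn, N. G. (1955). On some multiple integrals involving determinants. *J. Indian Math. Soc.*, 19.

de Salvo Braz, R., Amir, E., & Roth, D. (2005). Lifted first-order probabilistic inference. *IJCAI*.

Dumitriu, I., & Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.*, 43.

Dyson, F. J. (1962). The threefold way: Algebraic structure of symmetry groups and ensembles in quantum mechanics. *J. Math. Phys.*, 3.

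Forrester, P. J. (2010). *Log-Gases and Random Matrices*. Princeton University Press.

Forrester, P. J., & Warnaar, S. O. (2008). The importance of the Selberg integral. *Bull. Amer. Math. Soc.*, 45.

Gillenwater, J. (2014). *Approximate Inference for Determinantal Point Processes*. PhD thesis, University of Pennsylvania.

Gurvits, L. (2005). On the complexity of mixed discriminants and related problems. *MFCS*.

Ivanov, D. A. (2017). Computational complexity of exterior products and multi-particle amplitudes of non-interacting fermions in entangled states. *Phys. Rev. A*, 96. arXiv:1603.02724.

Kulesza, A., & Taskar, B. (2012). Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 5.

Luque, J.-G., & Thibon, J.-Y. (2003). Hankel hyperdeterminants and Selberg integrals. *J. Phys. A*, 36.

Miwa, T., Jimbo, M., & Date, E. (2000). *Solitons*. Cambridge University Press.

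Ohsaka, N., & Matsuoka, T. (2021). Computational complexity of normalizing constants for the product of determinantal point processes. arXiv:2111.14148.

Poole, D. (2003). First-order probabilistic inference. *IJCAI*.

Sinclair, C. D. (2012). Ensemble averages when β is a square integer. *Monatsh. Math.*, 166.

Sinclair, C. D., & Wells, J. M. (2025). Hyperpfaffian correlations for beta-ensembles: Beta an even square integer. arXiv:2509.05487.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Valiant, L. G. (1979). The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 8.

Van den Broeck, G. (2011). On the completeness of first-order knowledge compilation for lifted probabilistic inference. *NIPS*.

Van den Broeck, G., & Davis, J. (2012). Conditioning in first-order knowledge compilation and lifted probabilistic inference. *AAAI*.

Wilson, G. (1998). Collisions of Calogero–Moser particles and an adelic Grassmannian. *Invent. Math.*, 133.
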